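# Nonuniqueness for systems involving relative monotone operators: the Shigesada–Kawasaki–Teramoto model with many species

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shigesada–Kawasaki–Teramoto cross-diffusion system is an evolution equation governed by a relative $A$-monotone operator. For symmetric coefficients it has an entropy and global weak solutions. We prove that its weak solutions are not unique in general, even in one space dimension, without reaction terms, and among solutions bounded above and away from zero. For every number $m\ge 9$ of species, there are positive symmetric coefficients and a nonempty open set of positive Riemann data, each having at least three self-similar solutions. This persists under small changes of the coefficients. For the symmetric coefficients it also gives three solutions, locally in time, on an interval with no-flux conditions. For $m\ge 8$ and suitable symmetric coefficients, the resolvent equation can have three smooth positive solutions, however small the step. For two species with positive cross-diffusion, the self-similar profile is unique when it exists.

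**Keywords:** relative monotone operator; $\eta$-monotone operator; resolvent equation; cross-diffusion system; detailed balance; Riemann problem; nonuniqueness

## 1 Introduction

The resolvent operator technique has been extended from monotone operators to several larger classes. Fang, Huang and Thompson [1] treated systems with $(H,\eta)$-monotone operators. Agarwal and Verma [2] studied operators $M$ that are monotone relative to a second operator $A$, and Verma [3] proposed relative monotonicity as a framework for evolution equations $u'+M(u)=0$. Xiong and Lan [4] considered systems of $m$ inclusions with relative $(A,\eta)$-maximal monotone operators. They proved solvability, with uniqueness in the single-valued case, assuming strong monotonicity of $A$ and a smallness condition on the coupling. Their resolvent, however, is defined whenever $A$ is strictly $\eta$-monotone. This raises the question whether generalized monotonicity of $M$ and $A$ gives uniqueness for strongly coupled systems, as ordinary monotonicity does.

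On the other hand, a well-known problem of population dynamics is an instance of this question. Let $\mathcal P_m=(0,\infty)^m$, let $d\in\mathcal P_m$, and let $a=(a_{ij})$ be a matrix with nonnegative entries. The model of Shigesada, Kawasaki and Teramoto [5], written for $m$ species on an interval or on the line, is

$$
\partial_tu=\partial_{xx}A(u),\qquad A_i(u)=u_i\Big(d_i+\sum_{j=1}^m a_{ij}u_j\Big).\tag{1.1}
$$

On an interval we impose the no-flux condition $\partial_xA(u)=0$. We consider (1.1) with the Riemann data

$$
u(0,x)=u_-\quad(x<0),\qquad u(0,x)=u_+\quad(x>0),\qquad u_\pm\in\mathcal P_m,\tag{1.2}
$$

and also its resolvent equation

$$
u-\rho\,\partial_{xx}A(u)=f\quad\text{on }(0,1),\qquad u_x(0)=u_x(1)=0.\tag{1.3}
$$

The following examples describe the monotonicity of these problems. All functions in them take values in compact subsets of $\mathcal P_m$.

**Example 1.1** With no-flux conditions, $M(u)=-\partial_{xx}A(u)$ satisfies

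$$\langle M(u)-M(v),A(u)-A(v)\rangle_{L^2}=\|\partial_x(A(u)-A(v))\|_{L^2}^2 .$$

Thus $M$ is monotone relative to $A$ in the sense of [4, Definition 2.2], for the kernel $u-v$. Its generalized resolvent $(A+\rho M)^{-1}=A^{-1}(I-\rho\partial_{xx})^{-1}$ is single-valued, by Lemma 2.1 below.

**Example 1.2** Suppose that $A$ is monotone on the range of the solutions. Testing the equation for the difference $w$ of two solutions with $(-\partial_{xx})^{-1}w$ gives uniqueness for (1.1) on an interval and for (1.3). Self-similar profiles for monotone $A$ were studied by Mielke and Schindler [6].

**Example 1.3** Suppose that $a$ is symmetric. Up to a change of units, this is the *detailed balance* condition. Then (1.1) dissipates the entropy $\int\sum_i u_i(\log u_i-1)\,dx$. Moreover, with $\eta_i(u,v)=(u_i-v_i)/(u_i+v_i)$,

$$
(A(u)-A(v))\cdot\eta(u,v)\ge\sum_i d_i\frac{(u_i-v_i)^2}{u_i+v_i}.\tag{1.4}
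$$

So on compact subsets of $\mathcal P_m$ the map $A$ is strongly $\eta$-monotone, for a kernel that is Lipschitz continuous and strongly monotone.

Global weak solutions of the no-flux problem were constructed by Chen and Jüngel [7] for two species, and by Chen, Daus and Jüngel [8] for any $m$ under detailed balance. Uniqueness is known for special coefficients [9], in the presence of a strong solution [10], and under smallness conditions [11]. To our knowledge, it has remained open whether bounded weak solutions are unique in general. The closest negative result, due to Carrillo, Jüngel, Skrzeczkowski and Yao [12], concerns cross-diffusion systems with advection that lack parabolicity. In contrast, (1.1) is uniformly parabolic in the sense of Petrovskii on compact subsets of $\mathcal P_m$.

We give a negative answer within the setting of Example 1.3. For $m\ge9$ and suitable positive symmetric coefficients, an open set of data (1.2) has three solutions on the line (Theorem 3.1) and, locally in time, on an interval (Theorem 3.2). For $m\ge8$, uniqueness can also fail for (1.3) (Theorem 3.3). For two species with $a_{12},a_{21}>0$, there is at most one self-similar profile (Theorem 3.4).

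The construction has two parts. Five species create three thin layers, in which the other four species have different mobilities. The mass of these four species in each layer is an invertible function of their flux potentials $A_i(u)$, but the total mass need not be. The general plan of obtaining nonuniqueness from several self-similar solutions, and then localizing them, comes from work on other equations; see [13, 14].

## 2 Preliminaries

We write $\mathcal P$ for $\mathcal P_m$ when $m$ is clear. All coefficient matrices $a$ have nonnegative entries. For $\mu\in\mathcal P$, let $A_{\mu,a}$ be the map in (1.1) with $d$ replaced by $\mu$. The first lemma is standard; compare [15].

**Lemma 2.1** *The map $A=A_{\mu,a}$ is a diffeomorphism of $\mathcal P$, and its inverse $G(V;\mu,a)$ is smooth in all arguments. The eigenvalues of $DA(u)$ have positive real parts. If $a$ is symmetric, then $\operatorname{diag}(u)^{-1}DA(u)$ is symmetric and positive definite, and (1.4) holds with $d=\mu$.*

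*Proof* We have

$$
L:=DA(u)\operatorname{diag}(u)=\operatorname{diag}(A(u))+(a_{ij}u_iu_j)_{ij}.\tag{2.1}
$$

The entries of $L$ are nonnegative, and $L_{ii}-\sum_{j\ne i}L_{ij}\ge\mu_iu_i$. Since $DA(u)$ is similar to $\operatorname{diag}(u)^{-1}L$, Gershgorin's theorem gives the statement on eigenvalues. If $A(u)=V$, then

$$\frac{V_i}{\mu_i+\sum_ja_{ij}V_j/\mu_j}\le u_i\le \frac{V_i}{\mu_i}.$$

Hence $A$ is a proper local diffeomorphism of the simply connected set $\mathcal P$, and so a diffeomorphism. Smoothness of $G$ follows from the implicit function theorem.

For symmetric $a$, diagonal dominance gives $L\ge\operatorname{diag}(\mu_iu_i)$ as quadratic forms. This proves the remaining statements, because $A(u)-A(v)=DA(\frac{u+v}2)(u-v)$. □

**Definition 2.1** An *environment* is a piecewise $C^1$ function $\mu$ from $\mathbb R$ into a compact subset of $\mathcal P$, with finitely many jumps and finite total variation. A *profile* for $(\mu,a)$ is a locally Lipschitz solution $(V,J):\mathbb R\to\mathcal P\times\mathbb R^m$ of

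$$
V'=J-\frac y2U,\qquad J'=\frac12U,\qquad U=G(V;\mu(y),a),\tag{2.2}
$$

for which the limits $V(\pm\infty)$ exist in $\mathcal P$. We also call $U$ a profile. The *shooting map*

$$\Phi_{\mu,a}\big(V(0),J(0)\big)=\big(V(-\infty),V(+\infty)\big)$$

is defined on the set of initial values of profiles.

Where $\mu$ is smooth, (2.2) gives $V''+\frac y2U'=0$. Thus, for $\mu\equiv d$, the function $U(x/\sqrt t)$ solves (1.1)–(1.2) with $u_\pm=U(\pm\infty)$. Different initial values give different functions $U$, because $J(0)=V'(0)$. Since $U$ has limits and $J'=U/2$, every profile satisfies

$$
V'(y)/y\to0\qquad(y\to\pm\infty).\tag{2.3}
$$

**Definition 2.2** We write $(\mu^n,a^n)\to(\mu,a)$ if the following hold:

(i) $a^n\to a$, and $\mu^n\to\mu$ almost everywhere;

(ii) the environments take values in a common compact subset of $\mathcal P$ and are $C^1$ outside a common bounded interval;

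(iii) $\lim_{Y\to\infty}\limsup_n\int_{|y|\ge Y}|(\mu^n)'|\,dy=0$.

For maps with varying domains, *local uniform convergence* $\Phi_n\to\Phi$ means that each compact subset of $\operatorname{dom}\Phi$ eventually lies in $\operatorname{dom}\Phi_n$, and that the convergence is uniform on it.

**Lemma 2.2** *Let $(\mu^n,a^n)\to(\mu,a)$.*

(i) *Let $(V,J)$ solve (2.2) on $[0,\infty)$, with $V(+\infty)\in\mathcal P$. Let $(V^n,J^n)$ solve (2.2) for $(\mu^n,a^n)$, with $(V^n,J^n)(y_n)\to(V,J)(0)$, where $0\le y_n\to0$. For large $n$, this solution exists on $[y_n,\infty)$ and has $V^n(+\infty)\in\mathcal P$. Moreover,*

$$\int_{y_n}^\infty|(V^n)'-V'|\,dy\to0 .$$

*The same holds on the negative half-line.*

(ii) *The map $\Phi_{\mu,a}$ is continuous, its domain is open, and $\Phi_{\mu^n,a^n}\to\Phi_{\mu,a}$ locally uniformly.*

(iii) *If $\mu$ is constant and $U$ is a profile, then $U-U(\pm\infty)$ and all its derivatives have Gaussian decay as $y\to\pm\infty$.*

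*Proof* The eigenvalues of $\partial_VG$ have positive real parts. By Lyapunov's theorem, there are an inner product and constants $c,C>0$ such that

$$\langle\partial_VG\,q,q\rangle\ge2c|q|^2,\qquad|\partial_\mu G|\le2C$$

in a neighborhood $\mathcal N$ of $(V(+\infty),\mu(+\infty),a)$.

Consider any solution, with any environment and matrix, on an interval $[Y,y]$ with $Y>0$. Suppose that the environment is $C^1$ there and that the arguments of $G$ stay in $\mathcal N$. Then $Q=V'$ satisfies $Q'=-\frac y2(\partial_VG\,Q+\partial_\mu G\,\mu')$, and so

$$
|Q|'\le-cy|Q|+Cy|\mu'|.\tag{2.4}
$$

Since $(|Q|/y)'\le|Q|'/y$, we obtain

$$
c\int_Y^y|Q|\le\frac{|Q(Y)|}{Y}+C\int_Y^\infty|\mu'|.\tag{2.5}
$$

Let $\delta>0$ be small. By (2.3), we can choose a large $Y$ with $\mu^n(Y)\to\mu(Y)$ such that

$$|V(Y)-V(+\infty)|,\quad \frac{|Q(Y)|}Y,\quad\int_Y^\infty|\mu'|,\quad\limsup_n\int_Y^\infty|(\mu^n)'|$$

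are all less than $\delta$. On $[y_n,Y]$, Gronwall's inequality and dominated convergence give uniform convergence of $(V^n,J^n)$ and $L^1$ convergence of $Q^n$. Also $Q^n(Y)\to Q(Y)$.

For large $n$, (2.5) bounds the variation of $V^n$ beyond $Y$ by $C'\delta$ as long as the arguments remain in $\mathcal N$. Here $C'$ does not depend on $\delta$, so for small $\delta$ they never leave $\mathcal N$. The same bound holds for $V$. Letting $\delta\to0$ proves (i). The negative half-line is treated by the reflection $(y,J)\mapsto(-y,-J)$.

Applying (i) to convergent sequences of initial values gives (ii). For constant $\mu$, (2.4) gives Gaussian decay of $Q$, and differentiation of the equation gives (iii). □

**Lemma 2.3** *Let $v,w:\mathbb R\to\mathbb R$ be smooth, with $v''+\frac y2w'=0$. Suppose that $v$, $w$ and $v'/y$ tend to zero at $\pm\infty$. If $v$ attains a positive global maximum at $y_0$, then $w(y_0)<0$.*

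*Proof* By reflection we may assume $y_0\ge0$. Two integrations by parts, using $v'(y_0)=0$, give

$$w(y_0)=\int_{y_0}^\infty\frac{2v''(s)}s\,ds=4\int_{y_0}^\infty\frac{v(s)-v(y_0)}{s^3}\,ds<0 .$$

This is also valid for $y_0=0$, since then $v''(s)=O(s)$ and $v'(s)=O(s^2)$. □

We use the Brouwer degree; see [16].

**Definition 2.3** Let $\Phi$ be a continuous map from an open subset of $\mathbb R^k$ into $\mathbb R^k$. We say that $\Phi$ *covers $Z$ three times* if there are bounded open sets $O_1,O_2,O_3$, with disjoint closures contained in $\operatorname{dom}\Phi$, such that $Z\notin\Phi(\partial O_j)$ and $\deg(\Phi,O_j,Z)\ne0$ for each $j$.

**Lemma 2.4** (i) *If $\Phi$ covers $Z$ three times, then $Z$ has at least three preimages. If also $Z_n\to Z$ and continuous maps $\Phi_n$ converge locally uniformly to $\Phi$, then $\Phi_n$ covers $Z_n$ three times for large $n$.*

(ii) *Let $\Phi(\zeta,\omega)=(\Phi^1(\zeta),\Phi^2(\zeta,\omega))$ be continuous on an open set, where $\Phi^1$ is an injective map between spaces of equal dimension. If $\Phi^2(\zeta_0,\cdot)$ covers $Z$ three times, then $\Phi$ covers $(\Phi^1(\zeta_0),Z)$ three times.*

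*Proof* Part (i) follows from the basic properties of the degree. For (ii), take a small ball $N$ about $\zeta_0$. On $\overline N\times\overline O_j$, consider the homotopy

$$\big(\Phi^1(\zeta),\ \Phi^2(\zeta_0+s(\zeta-\zeta_0),\omega)\big),\qquad0\le s\le1.$$

Every preimage of $(\Phi^1(\zeta_0),Z)$ has $\zeta=\zeta_0$, so none lies on the boundary. At $s=0$ the map is a product, and its injective first factor has degree $\pm1$. □

If $\kappa\in\mathcal P$ and $\kappa_ia_{ij}=\kappa_ja_{ji}$ for all $i,j$, we say that $a$ satisfies *detailed balance*. The change of units $u_i\mapsto\kappa_iu_i$ then replaces $a$ by the symmetric matrix $(a_{ij}/\kappa_j)$. It conjugates the shooting map by a linear isomorphism.

**Lemma 2.5** *A block lower triangular matrix $a^0$ with symmetric diagonal blocks is a limit of matrices that have positive entries and satisfy detailed balance.*

*Proof* Let $r(i)$ be the number of the block containing $i$, and put $\kappa_i=\delta^{r(i)}$. For $r(i)\ge r(j)$, set

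$$a_{ij}=a^0_{ij}+\delta,\qquad a_{ji}=\delta^{r(i)-r(j)}a_{ij}.$$

Then $\kappa_ia_{ij}=\kappa_ja_{ji}$, and $a\to a^0$ as $\delta\downarrow0$. □

Finally, we recall Amann's local theory, which applies by Lemma 2.1.

**Lemma 2.6** ([17]) *For every $\mathcal P$-valued datum in $H^1([-1,1];\mathbb R^m)$, the no-flux problem for (1.1) has a maximal $\mathcal P$-valued solution. It is continuous in time with values in $H^1$, and smooth after the initial time. It can be continued as long as it stays bounded in $H^1$ and takes values in a compact subset of $\mathcal P$.*

## 3 Construction of solutions and nonuniqueness analysis

We begin with the algebraic source of nonuniqueness. Let

$$a^*=\begin{pmatrix}0&0&1&2\\0&0&2&1\\1&2&0&0\\2&1&0&0\end{pmatrix}.$$

**Lemma 3.1** *There are $\mu^1,\mu^2,\mu^3\in\mathcal P_4$ and $\ell_1,\ell_2,\ell_3>0$ such that the map*

$$
S(V)=V+\sum_{k=1}^3\ell_k\,G(V;\mu^k,a^*)\tag{3.1}
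$$

*has a regular value $Z\in\mathcal P_4$ with at least three preimages.*

*Proof* We first arrange that $\det DS(V^*)<0$ at $V^*=(1,1,2,2)$. For $u\in[0,\infty)^4$, put

$$L(u)=\operatorname{diag}(V^*)+(a^*_{ij}u_iu_j)_{ij}.$$

Call $u$ *admissible* if $u\in\mathcal P_4$ and $u_i(a^*u)_i<V_i^*$ for all $i$. In that case the numbers $\mu_i=V^*_i/u_i-(a^*u)_i$ are positive, and $G(V^*;\mu,a^*)=u$. By (2.1), $L(u)$ is positive definite and

$$\partial_VG(V^*;\mu,a^*)=\operatorname{diag}(u)L(u)^{-1}.$$

Let $\mathcal K$ be the closure of the set of positive multiples of these matrices. Every $u\ge0$ with $u_i(a^*u)_i\le V_i^*$ for all $i$ is a limit of admissible vectors. We use three families of such vectors, with a parameter $t>0$.

For $u=(2t,t,1/(2t),0)$, the quadratic form of $L(u)$ is

$$(\xi_1+\xi_3)^2+(\xi_2+\xi_3)^2+2\xi_4^2 .$$

Its kernel is spanned by $s_1=(1,1,-1,0)$. If admissible vectors $u^n$ tend to $u$, and $\lambda_n$ is the least eigenvalue of $L(u^n)$, then $\lambda_nL(u^n)^{-1}\to s_1s_1^T/3$. Hence $\operatorname{diag}(u)s_1s_1^T\in\mathcal K$. Dividing by $t$ and letting $t\to\infty$, we get

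$$r_1s_1^T\in\mathcal K,\qquad r_1=(2,1,0,0).$$

The same argument for $u=(t,2t,0,1/(2t))$ gives

$$r_2s_2^T\in\mathcal K,\qquad r_2=(1,2,0,0),\quad s_2=(1,1,0,-1).$$

For $u=(1/t,0,t,0)$, the matrix $L(u)$ is invertible and independent of $t$. The third row of its inverse is $s_3=(-1,0,1,0)$. Dividing $\operatorname{diag}(u)L(u)^{-1}$ by $t$ and letting $t\to\infty$, we get

$$r_3s_3^T\in\mathcal K,\qquad r_3=(0,0,1,0).$$

Now

$$\Gamma=(s_k\cdot r_l)_{kl}=\begin{pmatrix}3&3&-1\\3&3&0\\-2&-1&1\end{pmatrix},\qquad\det\Gamma=-3 .$$

Therefore, for large $\lambda$,

$$\det\Big(I_4+\lambda\sum_kr_ks_k^T\Big)=\det(I_3+\lambda\Gamma)<0 .$$

Approximating each $\lambda r_ks_k^T\in\mathcal K$ by a matrix $\ell_k\partial_VG(V^*;\mu^k,a^*)$, we obtain $\det DS(V^*)<0$.

Since $0<G_i(V;\mu,a^*)\le V_i/\mu_i$, we have $V_i\le S_i(V)\le CV_i$. The same bounds hold along the linear homotopy from $S$ to the identity. So $S$ has degree one at each point of $\mathcal P_4$, on any sufficiently large box with closure in $\mathcal P_4$.

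By the inverse function theorem and Sard's theorem, some regular value $Z$ has a preimage near $V^*$, with negative Jacobian. The signs of the Jacobian at the preimages of $Z$ sum to one. Hence there are at least three preimages. □

Next we place the three mobilities $\mu^k$ in thin layers.

**Lemma 3.2** *There are $\varepsilon>0$ and a piecewise constant environment $\mu:\mathbb R\to\mathcal P_4$, with jumps only at four points $0=x_0<x_1<x_2<x_3$, such that $\Phi_{\mu,\varepsilon^2a^*}$ covers $(Z,Z)$ three times.*

*Proof* Put $\xi_0=0$ and $\xi_k=\xi_{k-1}+4\ell_k/\sqrt\pi$ for $k=1,2,3$. Let $\mu^\varepsilon=\varepsilon\mu^k$ on $(\varepsilon\xi_{k-1},\varepsilon\xi_k)$, and let $\mu^\varepsilon=\mathbf 1=(1,1,1,1)$ outside these layers. We have

$$G(V;\varepsilon\mu^k,\varepsilon^2a^*)=\varepsilon^{-1}G(V;\mu^k,a^*).$$

In the variable $\xi=y/\varepsilon$, system (2.2) in the $k$th layer becomes

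$$V_\xi=\varepsilon\Big(J-\frac\xi2G(V;\mu^k,a^*)\Big),\qquad J_\xi=\frac12G(V;\mu^k,a^*).$$

Hence, as $\varepsilon\to0$, the solution with initial value $(V_0,J_0)$ satisfies

$$(V,J)(\varepsilon\xi_3)\to\Big(V_0,\ J_0+\frac2{\sqrt\pi}\big(S(V_0)-V_0\big)\Big),$$

locally uniformly in $(V_0,J_0)$.

Outside the layers, the coefficients $(\mathbf 1,\varepsilon^2a^*)$ tend to $(\mathbf 1,0)$. For these limiting coefficients, $V'=J(0)e^{-y^2/4}$. So on each half-line $V$ moves along the segment from $V(0)$ to $V(\pm\infty)=V(0)\pm\sqrt\pi J(0)$. By Lemma 2.2(i), $\Phi_{\mu^\varepsilon,\varepsilon^2a^*}$ converges locally uniformly to

$$\Phi_0(V_0,J_0)=\big(V_0-\sqrt\pi J_0,\ \ 2S(V_0)-V_0+\sqrt\pi J_0\big),$$

on the open set where $V_0$ and both components of $\Phi_0$ belong to $\mathcal P_4$.

The equation $\Phi_0=(Z,Z)$ means that $S(V_0)=Z$ and $J_0=(V_0-Z)/\sqrt\pi$. By Lemma 3.1 it has at least three nondegenerate solutions. Lemma 2.4(i) completes the proof. □

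We now generate a suitable environment by five further species $b_0,\dots,b_4$. They obey the system

$$
\begin{aligned}
\partial_tb_0&=n^{-2}\partial_{xx}b_0,\\
\partial_tb_k&=\Lambda\,\partial_{xx}\big(b_k\,q_k(b)\big),\qquad q_k(b)=1+\gamma_kb_0+n\sum_{l>k}b_l\quad(1\le k\le4).
\end{aligned}\tag{3.2}
$$

This system has the form (1.1). Its matrix is strictly lower triangular in the order $b_0,b_4,b_3,b_2,b_1$.

**Lemma 3.3** *Let $\varepsilon$ be as in Lemma 3.2. There are positive constants $n,\Lambda,\gamma_1,\dots,\gamma_4$, a profile $b$ of (3.2), and vectors $d,e^0,\dots,e^4\in\mathcal P_4$ such that, for*

$$\tilde\mu(y)=d+\sum_{k=0}^4e^kb_k(y),$$

*the map $\Phi_{\tilde\mu,\varepsilon^2a^*}$ covers $(Z,Z)$ three times.*

*Proof* Let $\mu$ be the environment of Lemma 3.2. Put

$$I_0=(-\infty,0),\qquad I_k=(x_{k-1},x_k)\quad(k=1,2,3),\qquad I_4=(x_3,\infty).$$

Choosing $d$ small, write $\mu=d+\sum_ke^k\mathbf 1_{I_k}$ with $e^k\in\mathcal P_4$.

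*Step 1. Approximation of the indicator functions.* Let

$$\Theta(y)=\frac1{2\sqrt\pi}\int_y^\infty e^{-s^2/4}\,ds,\qquad c_0(y)=\Theta(ny)+\Theta\big(n(x_3+1)\big).$$

Then $c_0$ is a decreasing profile for the first equation of (3.2), with positive limits. As $n\to\infty$, it tends to $\mathbf 1_{I_0}$ off the origin.

Put $\gamma_1=n$ and $\gamma_k=1/c_0(x_{k-1})$ for $k=2,3,4$. The Gaussian decay of $\Theta$ gives

$$\gamma_kc_0(y)\to\infty\quad(y<x_{k-1}),\qquad\gamma_kc_0(y)\to0\quad(y>x_{k-1}).$$

For $k\ge2$, the divergence is faster than any power of $n$.

Define $c_k=1/q_k(c)$ successively for $k=4,3,2,1$. We claim that $c_k\to\mathbf 1_{I_k}$ off the endpoints. There are three cases.

- If $y<x_{k-1}$, then $c_k(y)\le1/(\gamma_kc_0(y))\to0$. For $k\ge2$, even $nc_k(y)\to0$.
- If $y\in I_k$, then $\gamma_kc_0(y)\to0$, and $nc_l(y)\to0$ for $l>k$ by the first case. So $c_k(y)\to1$.
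- If $y\in I_l$ with $l>k$, then $nc_l(y)\to\infty$ by the second case. So $c_k(y)\to0$.

Since $c_0$ is monotone, these convergences are uniform on $(-\infty,-1]$ and on $[x_3+1,\infty)$. Each $c_k$ is a rational function of $c_0$, of degree bounded independently of $n$. It therefore has a bounded number of intervals of monotonicity, and its variation on these two half-lines tends to zero.

Also $0<c_k\le2$. Thus $d+\sum_ke^kc_k\to\mu$ in the sense of Definition 2.2. By Lemmas 2.2 and 2.4, we can fix $n$ so that the shooting map for this environment covers $(Z,Z)$ three times.

*Step 2. Realization by profiles.* We construct profiles $b^\Lambda$ of (3.2) such that $b_k^\Lambda\to c_k$ as $\Lambda\to\infty$, in the norm $\|f\|_*=\|f\|_\infty+\|f'\|_{L^1}$. Products are continuous in this norm, and so are reciprocals of functions bounded away from zero. Each $c_k$ has finite norm and is bounded away from zero.

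Take $b^\Lambda_0=c_0$. Let $1\le k\le4$, and suppose that $b_l^\Lambda$ has been constructed for $l>k$. Then $q^\Lambda:=q_k(b^\Lambda)\to1/c_k$ in $\|\cdot\|_*$. Hence the scalar environments $\xi\mapsto q^\Lambda(\sqrt\Lambda\,\xi)$ converge, in the sense of Definition 2.2, to a step function whose only possible jump is at zero.

For that step environment and $a=0$, the pair $V\equiv1$, $J=\xi U/2$ is a profile. By Lemma 2.2(i), for large $\Lambda$ the environment $q^\Lambda(\sqrt\Lambda\,\cdot)$ has a profile whose $V$-component $W^\Lambda$ satisfies $W^\Lambda(0)=1$ and $\|(W^\Lambda)'\|_{L^1}\to0$. Set

$$b_k^\Lambda(y)=\frac{W^\Lambda(y/\sqrt\Lambda)}{q^\Lambda(y)}.$$

Then $\Lambda(q^\Lambda b^\Lambda_k)''+\frac y2(b_k^\Lambda)'=0$, and $b_k^\Lambda\to c_k$ in $\|\cdot\|_*$. This completes the induction. A further application of Lemmas 2.2 and 2.4 proves the assertion for large $\Lambda$. □

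We can now prove the main result.

**Theorem 3.1** *Let $m\ge9$. There is an open set $\mathcal W$ of quadruples $(d,a,u_-,u_+)$ with positive entries such that:*

(i) *$\mathcal W$ contains a quadruple whose matrix $a$ is symmetric;*

(ii) *for every quadruple in $\mathcal W$, problem (1.1)–(1.2) on the line has at least three distinct solutions $u(t,x)=U(x/\sqrt t)$.*

*Each $U$ is smooth and takes values in a compact subset of $\mathcal P_m$. Moreover, $U-u_\pm$ and all its derivatives have Gaussian decay at $\pm\infty$.*

*Proof* Let $m=9$. With the constants of Lemma 3.3, couple (3.2) to

$$
\partial_tu_i=\partial_{xx}\Big[u_i\Big(d_i+\sum_{k=0}^4e^k_ib_k+\varepsilon^2\sum_{j=1}^4a^*_{ij}u_j\Big)\Big],\qquad1\le i\le4.\tag{3.3}
$$

This is a system of the form (1.1). Its matrix $a^0$ is block lower triangular, with five zero blocks of size one and the symmetric block $\varepsilon^2a^*$ on the diagonal. Its shooting map has the form

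$$\Phi(\zeta,\omega)=\big(\Phi^1(\zeta),\Phi^2(\zeta,\omega)\big),$$

where $\zeta$ and $\omega$ are the initial values belonging to (3.2) and (3.3). By Lemma 2.2, $\Phi$ is continuous on an open set.

We check that $\Phi^1$ is injective. Take two profiles of (3.2) with the same limits, and compare their components in the order $0,4,3,2,1$. Once the preceding components agree, the difference $w$ of the next components and the difference $v$ of their flux potentials satisfy $v=p(y)w$ with $p>0$. By (2.3), Lemma 2.3 applies to $(v,w)$ and to $(-v,-w)$. It shows that $v=0$.

Let $\zeta_0$ be the initial value of the profile $b$ in Lemma 3.3. Then $\Phi^2(\zeta_0,\cdot)=\Phi_{\tilde\mu,\varepsilon^2a^*}$. By Lemma 2.4(ii), $\Phi$ covers some point three times.

By Lemmas 2.5, 2.2 and 2.4(i), the same is true for a nearby matrix that has positive entries and satisfies detailed balance. After a change of units this matrix is symmetric. Write the covered point as $(A(u_-),A(u_+))$. Lemmas 2.2 and 2.4(i) show that the property persists in a neighborhood $\mathcal W$ of the resulting quadruple. The three preimages give three distinct profiles, and their decay follows from Lemma 2.2(iii).

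For $m>9$, add $m-9$ uncoupled heat equations with constant positive profiles to (3.2), and repeat the argument. □

The next result transfers these solutions to the usual initial-boundary value problem.

**Theorem 3.2** *Let $m\ge9$, and let $(d,a,u_-,u_+)\in\mathcal W$ with $a$ symmetric. For some $T>0$, problem (1.1)–(1.2) on $(-1,1)$ with no-flux conditions has at least three distinct weak solutions*

$$u\in C([0,T];L^2)\cap L^2(0,T;H^1).$$

*They take values in a compact subset of $\mathcal P_m$ and belong to $H^1(s,T;L^2)\cap L^2(s,T;H^2)$ for every $s\in(0,T)$. For $0\le t\le T$, they satisfy the entropy equality*

$$
\Big[\int_{-1}^1\sum_iu_i(\log u_i-1)\,dx\Big]_0^t+\int_0^t\!\!\int_{-1}^1u_x\cdot\operatorname{diag}(u)^{-1}DA(u)\,u_x\,dx\,ds=0 .\tag{3.4}
$$

*Proof* Let $U$ be one of the three profiles, and let $u_0$ be the datum (1.2). Choose $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Put

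$$\bar u(t,x)=\chi(x)U(x/\sqrt t)+(1-\chi(x))u_0(x),\qquad R=\bar u_t-A(\bar u)_{xx}.$$

For $0<t\le1$, the function $\bar u$ is smooth, is constant near each endpoint, and takes values in a fixed compact subset of $\mathcal P$. Write $\|\cdot\|$ for the $L^2$ norm. Gaussian decay gives, for every $k$,

$$|\bar u_x|\le Ct^{-1/2},\qquad|\bar u_t|+|\bar u_{xx}|\le Ct^{-1},\qquad\|\bar u_x\|^2\le Ct^{-1/2},\qquad\|R\|\le C_kt^k.$$

For small $\tau>0$, let $u^\tau$ be the solution of Lemma 2.6 with $u^\tau(\tau)=\bar u(\tau)$. Put $w=u^\tau-\bar u$. All constants below are independent of $\tau$. Since $A$ is quadratic,

$$
w_t=DA(u^\tau)w_{xx}+g,\qquad|g|\le C\big(|w_x|^2+t^{-1/2}|w_x|+t^{-1}|w|+|R|\big).\tag{3.5}
$$

Also $w_x=0$ at $x=\pm1$.

Let $H=\operatorname{diag}(\bar u)^{-1}$. By Lemma 2.1, there are $c,\delta>0$ such that, as long as $\|w\|_\infty\le\delta$, the solution stays in a fixed compact subset of $\mathcal P$ and $\xi\cdot H\,DA(u^\tau)\xi\ge c|\xi|^2$. On this time interval, Young's inequality gives

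$$
\begin{aligned}
\frac d{dt}\int Hw_x\cdot w_x&=\int H_tw_x\cdot w_x-2\int(Hw_{xx}+H_xw_x)\cdot w_t\\
&\le-c\|w_{xx}\|^2+Ct^{-1}\|w_x\|^2+C\|g\|^2,\\
\frac d{dt}\|w\|^2&\le\frac c2\,t\|w_{xx}\|^2+Ct^{-1}\|w\|^2+Ct\|g\|^2 .
\end{aligned}
$$

Set $E=\|w\|^2+t\int Hw_x\cdot w_x$. Integration by parts gives $\int|w_x|^4\le9\|w\|_\infty^2\|w_{xx}\|^2$. Hence (3.5) implies

$$t\|g\|^2\le C\delta^2t\|w_{xx}\|^2+CE/t+C\|R\|^2 .$$

After decreasing $\delta$, we obtain

$$
E'+\frac c4\,t\|w_{xx}\|^2\le\frac{C_0}tE+C\|R\|^2 .\tag{3.6}
$$

Since $E(\tau)=0$, it follows that $E(t)\le Ct^{C_0}\int_0^ts^{-C_0}\|R(s)\|^2\,ds$. Therefore

$$
\|w(t)\|_{H^1}\le C_kt^k\qquad\text{for every }k.\tag{3.7}
$$

Choose $T\le1$, independent of $\tau$, so that (3.7) implies $\|w(t)\|_\infty\le\delta/2$ for $t\le T$. A continuity argument and Lemma 2.6 show that $u^\tau$ exists on $[\tau,T]$ and satisfies (3.7) there.

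By (3.5)–(3.7), for each $s>0$ the functions $u^\tau$ with $\tau<s$ are bounded in

$$L^\infty(s,T;H^1)\cap L^2(s,T;H^2)\cap H^1(s,T;L^2).$$

Along a sequence $\tau\to0$, they converge uniformly on each set $[s,T]\times[-1,1]$ to a solution $u$ of the no-flux problem. This solution satisfies $\|u(t)-\bar u(t)\|_{H^1}\le C_kt^k$. Hence $u(t)\to u_0$ in $L^2$ as $t\to0$, and $u\in L^2(0,T;H^1)$. Testing the equation with $(\log u_i)_i$ on $[s,t]$ and letting $s\to0$ gives (3.4).

Finally, $u(t,y\sqrt t)\to U(y)$ as $t\to0$, for every $y$. So the three profiles give three distinct solutions. □

**Remark 3.1** The smooth data $\bar u(\tau)$ belonging to the three profiles take values in a fixed compact subset of $\mathcal P$, and they converge to the same function in $L^2$. Their classical solutions have different limits. Thus, for these coefficients, the classical solution map has no $L^2$-continuous extension to bounded, uniformly positive data. Solutions independent of the other space variables give the same nonuniqueness on boxes of any dimension.

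Lemma 3.1 also applies to the stationary system (1.3), where no discontinuity of the data is needed.

**Theorem 3.3** *Let $m\ge8$. There are $d\in\mathcal P_m$, a symmetric matrix $a$ with positive entries, and a compact set $K\subset\mathcal P_m$ with the following property. For every $\rho\in(0,1]$, there is a smooth $f:[0,1]\to K$ for which (1.3) has at least three smooth positive solutions.*

*Proof* As $\lambda\to\infty$, we have $\lambda G(V;\lambda\mathbf 1,a^*)\to V$ locally uniformly. Replace the first term of (3.1) by this expression, with $\lambda$ large, and divide by the sum of the four weights. The resulting map has the form

$$\bar S(V)=\int_0^1G(V;\mu(x),a^*)\,dx$$

for a step function $\mu$, and it covers some $\bar Z\in\mathcal P_4$ three times. By Lemma 2.4(i), we may replace $\mu$ by a smooth positive function that is constant near each endpoint. Write $\mu=d^*+b^*(x)$, with $d^*$ and $b^*(x)$ in $\mathcal P_4$.

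First let $\rho\in[\frac14,1]$. For eight species $(b,u)\in\mathcal P_4\times\mathcal P_4$, put

$$A(b,u)=\big(\sigma b,\ \Lambda A_{d^*+b,\,a^*}(u)\big),\qquad f=\big(b^*-\rho\sigma(b^*)'',\ \bar Z\big).$$

Fix $\sigma>0$ so small that all these functions $f$ take values in one compact subset of $\mathcal P_8$. Solve

$$\rho V''=A^{-1}(V)-f,\qquad V'(0)=0,$$

and define

$$\Psi_\rho(V(0))=\rho V'(1)=\int_0^1\big(A^{-1}(V)-f\big)\,dx.$$

The zeros of $\Psi_\rho$ correspond to solutions of (1.3).

The first four components of $\Psi_\rho$ form an invertible affine function of the first four initial values, and this function vanishes at $\sigma b^*(0)$. At that value, $b=b^*$. Write the last four components of $V$ as $\Lambda W$. Then $W''=O(1/\Lambda)$. So, as $\Lambda\to\infty$, the last four components of $\Psi_\rho$ tend to $\bar S(W(0))-\bar Z$, locally uniformly in $W(0)$ and uniformly in $\rho$.

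By Lemma 2.4 and its proof, for a fixed large $\Lambda$ the map $\Psi_\rho$ covers zero three times, on sets independent of $\rho\in[\frac14,1]$. The coefficient matrix is block lower triangular with symmetric diagonal blocks. By Lemma 2.5, continuous dependence for ordinary differential equations, and compactness of $[\frac14,1]$, the property holds for all these $\rho$ with one positive matrix satisfying detailed balance. A change of units makes this matrix symmetric. For $m>8$, uncoupled linear equations are added before the perturbation.

For a general $\rho\in(0,1]$, put $k=\lfloor\rho^{-1/2}\rfloor$, so that $k^2\rho\in[\frac14,1]$. Extend the datum and the three solutions for the step $k^2\rho$ to even $2$-periodic functions. They are smooth, since the datum is constant near each endpoint. Evaluating them at $kx$ gives the assertion. □

We finish by showing that Theorem 3.1 fails for two species.

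**Theorem 3.4** *Let $m=2$ and $a_{12},a_{21}>0$. For any $u_\pm\in\mathcal P_2$, system (1.1) has at most one profile with limits $u_\pm$.*

*Proof* After a change of units, $a_{12}=a_{21}=\alpha$. Let $U$ and $\tilde U$ be two such profiles, and put

$$w=U-\tilde U,\qquad v=A(U)-A(\tilde U),\qquad z=(U+\tilde U)/2.$$

Then $w=DA(z)^{-1}v$, and $DA(z)^{-1}$ is a positive multiple of

$$\begin{pmatrix}d_2+2a_{22}z_2+\alpha z_1&-\alpha z_1\\-\alpha z_2&d_1+2a_{11}z_1+\alpha z_2\end{pmatrix}.$$

This matrix has negative off-diagonal entries and positive row sums.

Suppose that $v\not\equiv0$. Choose $i$ and $y_0$ to maximize $|v_i(y_0)|$. Exchanging the profiles if necessary, assume $v_i(y_0)>0$. The form of the matrix gives $w_i(y_0)>0$, which contradicts Lemma 2.3. □

**Remark 3.2** Theorems 3.2 and 3.3 show that monotonicity of $A$ in Example 1.2 cannot be replaced by the strong $\eta$-monotonicity (1.4), although the generalized resolvent remains single-valued. They do not conflict with [4], where $A$ is strongly monotone and the coupling is small. We do not claim that the numbers eight and nine are minimal. Uniqueness of profiles for $3\le m\le8$, and uniqueness among all bounded weak solutions for $2\le m\le8$, are not decided here.

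## References

1. Fang, YP, Huang, NJ, Thompson, HB: A new system of variational inclusions with $(H,\eta)$-monotone operators in Hilbert spaces. Comput. Math. Appl. **49**, 365-374 (2005)
2. Agarwal, RP, Verma, RU: General system of $(A,\eta)$-maximal relaxed monotone variational inclusion problems based on generalized hybrid algorithms. Commun. Nonlinear Sci. Numer. Simul. **15**(2), 238-251 (2010)
3. Verma, RU: Generalized first-order nonlinear evolution equations and generalized Yosida approximations based on $H$-maximal monotonicity frameworks. Electron. J. Differ. Equ. **2009**(85), 1-16 (2009)
4. Xiong, TJ, Lan, HY: New general systems of set-valued variational inclusions involving relative $(A,\eta)$-maximal monotone operators in Hilbert spaces. J. Inequal. Appl. **2014**, 407 (2014)
5. Shigesada, N, Kawasaki, K, Teramoto, E: Spatial segregation of interacting species. J. Theor. Biol. **79**, 83-99 (1979)
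6. Mielke, A, Schindler, S: Existence of similarity profiles for diffusion equations and systems. arXiv:2301.10360 (2023)
7. Chen, L, Jüngel, A: Analysis of a multidimensional parabolic population model with strong cross-diffusion. SIAM J. Math. Anal. **36**, 301-322 (2004)
8. Chen, X, Daus, ES, Jüngel, A: Global existence analysis of cross-diffusion population systems for multiple species. Arch. Ration. Mech. Anal. **227**, 715-747 (2018)
9. Chen, X, Jüngel, A: A note on the uniqueness of weak solutions to a class of cross-diffusion systems. J. Evol. Equ. **18**, 805-820 (2018)
10. Chen, X, Jüngel, A: Weak-strong uniqueness of renormalized solutions to reaction-cross-diffusion systems. Math. Models Methods Appl. Sci. **29**, 237-270 (2019)
11. Bansaye, V, Moussa, A, Muñoz-Hernández, F: Stability of a cross-diffusion system and approximation by repulsive random walks: a duality approach. arXiv:2109.07146 (2021)
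12. Carrillo, JA, Jüngel, A, Skrzeczkowski, J, Yao, Y: Non-uniqueness of weak solutions to cross-diffusion systems with advection. arXiv:2606.25783 (2026)
13. Jia, H, Šverák, V: Are the incompressible 3d Navier-Stokes equations locally ill-posed in the natural energy space? J. Funct. Anal. **268**, 3734-3766 (2015)
14. Germain, P, Ghoul, TE, Miura, H: On uniqueness for the harmonic map heat flow in supercritical dimensions. Commun. Pure Appl. Math. **70**, 2247-2299 (2017)
15. Desvillettes, L, Lepoutre, T, Moussa, A, Trescases, A: On the entropic structure of reaction-cross diffusion systems. Commun. Partial Differ. Equ. **40**, 1705-1747 (2015)
16. Deimling, K: Nonlinear Functional Analysis. Springer, Berlin (1985)
17. Amann, H: Dynamic theory of quasilinear parabolic equations. II. Reaction-diffusion systems. Differ. Integral Equ. **3**, 13-75 (1990)
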